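# What an agent must know about its neighbors: Static synchronization and critical minmax strategies in graphical games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether static linear gains, computed from the data of the local minmax game, can synchronize a discrete-time leader–follower system on every leader-rooted directed graph. The agents are reachable and share a state matrix $A$, but their input matrices differ. For neutrally stable $A$, an explicit gain with this property is constructed from the input matrices of an agent and its neighbors. For single-input agents with neutrally stable $A$, the neighbors' input vectors are indispensable if and only if $A$ has a non-real eigenvalue on the unit circle. For single-input agents without neutral stability, no finite number of hops of information suffices. For normalized input matrices, which after input scaling cover all single-input planar oscillators, the constructed gain is a minmax strategy with zero state weight at the smallest attainable attenuation level. Conversely, for normalized single inputs, every continuous, symmetry-respecting, low-gain rule that uses these data and succeeds on all graphs is such a minmax strategy at each unpinned agent.

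## 1 Introduction

A distributed controller is most useful when its design, and not only its operation, needs no global information. For identical agents this is well understood. Tuna showed that neutrally stable agents admit one static gain that synchronizes them on every connected directed graph [2, 3]. Related work treats observer-based protocols [4] and the role of neutral stability in scale-free design [5].

Heterogeneous agents have been handled with additional structure. Reference 6 allows different output matrices on different edges, but uses symmetric couplings and a separate gain for each edge. Reference 7 assumes input-feedforward passivity with respect to the exchanged outputs. Dynamic controllers are used in References 8 and 9, and the latter also exchanges controller variables. Among recent agent-wise designs, Reference 10 uses dynamic feedback and singular values of the graph matrix, while Reference 11 obtains practical synchronization by static feedback with a common input matrix.

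Non-cooperative graphical games offer another route. Each agent treats its neighbors as adversaries and plays a minmax strategy [12]. Wang, Guay, Wang and Zhang [1] develop this approach for discrete-time agents with a common matrix $A$ and different input matrices $B_i$, and illustrate it on planar oscillators. Their strategy is fully distributed, yet the gain of agent $i$ depends on the input matrices $B_j$ of its neighbors. This raises the following question.

> Can gains computed from these data synchronize every network, and does an agent really need to know how its neighbors are actuated?

This article gives three answers for static linear gains.

1. For neutrally stable $A$ and arbitrary reachable pairs $(A,B_i)$, an explicit rule synchronizes every leader-rooted directed graph (Theorem 1). This extends the graph-independent static designs of References 2 and 3 to non-identical input matrices.
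2. For single-input agents, the knowledge required is zero hops, one hop, or more than any finite number of hops, according to the eigenstructure of $A$ (Theorem 3).
3. For normalized input matrices, the rule is a minmax strategy at the critical attenuation level (Theorem 2). For normalized single inputs, continuous equivariant one-hop rules with small gains have no other choice at unpinned agents (Theorem 4).

In contrast, minmax strategies with a state weight $qI$, $q>0$, fail on all long directed rings of identical disturbance-free planar oscillators whose rotation angle is not a multiple of $\pi/2$ (Corollary 1).

***Notations:*** The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The superscripts $*$ and $\dagger$ on a vector or matrix denote the conjugate transpose and the Moore–Penrose inverse. The spectral radius is $\rho(\cdot)$. A matrix is *Schur* if $\rho<1$ and *neutrally stable* if its powers are bounded.

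## 2 Preliminaries and problem formulation

### 2.1 Graph theory

The followers $1,\dots,N$ form a weighted directed graph without self-loops, with $a_{ij}>0$ when $i$ listens to $j$. Put $N_i=\{j:a_{ij}>0\}$ and $d_i=\sum_j a_{ij}$. Follower $i$ is *pinned* if it listens to the leader. Then $g_i=1$, and otherwise $g_i=0$.

**Assumption 1.** Every follower is pinned or can be reached by a directed path from a pinned follower.

This is weaker than the assumption of a spanning tree with pinned root in Reference 1. The networks used below for negative results satisfy that stronger assumption. Define

$$\omega_{ij}=\frac{a_{ij}}{d_i+g_i},\qquad \omega_{i0}=\frac{g_i}{d_i+g_i},\qquad W=[\omega_{ij}]_{i,j=1}^N .$$

The matrix $W$ is substochastic, and Assumption 1 gives $\rho(W)<1$.

### 2.2 Problem formulation

The followers and the leader obey

$$x_{i,k+1}=Ax_{i,k}+B_iu_{i,k}+E_iw_{i,k},\qquad x_{0,k+1}=Ax_{0,k},$$

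where $A\in\mathbb R^{n\times n}$, $B_i\in\mathbb R^{n\times p}$ and every pair $(A,B_i)$ is reachable. Agent $i$ measures

$$\delta_i=\sum_{j\in N_i}a_{ij}(x_j-x_i)+g_i(x_0-x_i).$$

Put $e_i=\delta_i/(d_i+g_i)$. Under static linear feedback and without disturbances,

$$e_{i,k+1}=Ae_{i,k}-B_iu_{i,k}+\sum_{j\in N_i}\omega_{ij}B_ju_{j,k},\qquad u_{i,k}=K_ie_{i,k}. \tag{1}$$

The network *synchronizes* if (1) is Schur stable. Since $I-W$ is invertible, the errors $x_i-x_0$ then decay exponentially, and the $L_2$ gain from the disturbances to these errors is finite.

With the disturbance channels removed, the non-cooperative game of Reference 1 has the Isaacs equation

$$\mathcal V_i(e_{i,k})=\min_{u_{i,k}}\max_{\{u_{j,k}\}}\Big\{\delta_{i,k}^\top Q_{ii}\delta_{i,k}+u_{i,k}^\top R_{ii}u_{i,k}-\breve\beta^2\sum_j u_{j,k}^\top R_{ij}u_{j,k}+\mathcal V_i(e_{i,k+1})\Big\}. \tag{2}$$

The minimizer associated with a positive definite solution is a *minmax strategy*.

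To describe what an agent knows, define its *views* by

$$\mathcal I_i^0=\big(B_i,g_i,\{a_{ij}\}_{j\in N_i}\big),\qquad \mathcal I_i^{r+1}=\big(\mathcal I_i^0,\{(a_{ij},\mathcal I_j^r)\}_{j\in N_i}\big).$$

Braces denote unordered lists, so views contain no agent labels. The matrix $A$ is known to all agents.

**Definition 1.** A *rule of radius $r$* assigns $K_i$ as a function of $\mathcal I_i^r$. A rule of radius zero is *blind*. A *one-hop rule* assigns $K_i$ as a function of $\big(B_i,g_i,\{(a_{ij},B_j)\}_{j\in N_i}\big)$, which are the network data entering (2).

**Definition 2.** A rule is *universal* on a set $\mathcal B$ of input matrices if it synchronizes every network, of any size, that satisfies Assumption 1 and has all $B_i\in\mathcal B$.

## 3 Solution for neutrally stable agents

### 3.1 A universal one-hop rule

A neutrally stable matrix is similar to $\operatorname{diag}(A_o,A_s)$, with $A_o$ orthogonal and $A_s$ Schur. If the gains act only on the first block, the closed loop is block triangular and the second block contributes the Schur matrix $I_N\otimes A_s$. Hence $A$ is taken to be orthogonal throughout this section.

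Let $\Pi_\lambda$ be the orthogonal projection onto the eigenspace of $A$ for $\lambda$. Let $\gamma\in(0,1]$ be half the least distance between distinct eigenvalues, with $\gamma=1$ if there is only one. Define

$$C_j=\sum_\lambda(\Pi_\lambda B_j)^\dagger,\qquad G_j=B_jC_j .$$

These matrices are real. By reachability, $\Pi_\lambda B_j$ and $\Pi_\lambda$ have the same range. Therefore $C_j\Pi_\lambda=(\Pi_\lambda B_j)^\dagger$ and

$$\Pi_\lambda G_j\Pi_\lambda=\Pi_\lambda . \tag{3}$$

In formulas for agent $i$, a sum over $j\ge0$ includes the leader, with the conventions $B_0=B_i$ and $G_0=G_i$. Put

$$D_i=\sum_{j\ge0}\omega_{ij}G_j,\qquad S_i=\sum_{\lambda\ne\mu}\frac{\Pi_\lambda(G_i-D_i)\Pi_\mu}{\lambda\bar\mu-1},\qquad M_i=\max_{j\in N_i\cup\{i\}}\|G_j\|_F .$$

The matrix $S_i$ is real. Its blocks are orthogonal in the Frobenius inner product, and $|\lambda\bar\mu-1|\ge2\gamma$. Together with (3), this gives

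$$M_i\ge1,\qquad \|D_i\|\le M_i,\qquad \|S_i\|\le M_i/\gamma,\qquad \Pi_\lambda S_i\Pi_\lambda=0 . \tag{4}$$

By (3), the diagonal blocks of $G_i-D_i$ vanish. Hence, for every $t_i$, the matrix $X_i=t_iI+S_i$ solves

$$AX_iA^\top-X_i=G_i-D_i . \tag{5}$$

**Theorem 1.** *Let $A$ be orthogonal, let all pairs $(A,B_i)$ be reachable, and let Assumption 1 hold. If each agent chooses any $t_i\ge7M_i^3/\gamma$ and uses*

$$K_i=C_iA\,(t_iI+S_i)^{-1}, \tag{6}$$

*then the network synchronizes. Consequently, every neutrally stable $A$ has a one-hop rule that is universal on the set of all $B$ with $(A,B)$ reachable.*

*Proof.* See Appendix. $\square$

**Remark 1.** The bound on $t_i$ involves neither the size nor the spectrum of the graph. The matrix $S_i$ is the correction for the neighbors' actuators, and it vanishes for identical agents. Theorem 3 will show that lowering the gains cannot replace knowledge of the neighbors.

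### 3.2 Critical minmax strategies

Call $B$ *normalized* if $\Pi_\lambda BB^\top\Pi_\lambda=\Pi_\lambda$ for every $\lambda$. For a planar rotation through an angle in $(0,\pi)$, a vector $b$ is normalized exactly when $\|b\|^2=2$. Any single-input planar oscillator can therefore be normalized by scaling its input.

For normalized input matrices, $C_j=B_j^\top$ and $G_j=B_jB_j^\top$, and $S_i$ is symmetric. Consider (2) with

$$Q_{ii}=0,\qquad R_{ii}=I,\qquad R_{ij}=\omega_{ij}I . \tag{7}$$

A pinned agent is given one more, fictitious, adversary $u_0$. It enters (1) as $\omega_{i0}B_iu_0$ and has weight $R_{i0}=\omega_{i0}I$.

**Theorem 2.** *Let $A$ be orthogonal, let all $B_i$ be normalized, and let Assumption 1 hold. For each $i$, let $X_i$ be any symmetric solution of (5) with $X_i>D_i$, and put $K_i=B_i^\top AX_i^{-1}$. Then:*

**1)** *$\mathcal V_i(e)=e^\top X_i^{-1}e$ solves (2) with the weights (7) and $\breve\beta=1$, and $u_i=K_ie_i$ is the corresponding minmax strategy;*

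**2)** *the network synchronizes when all agents play these strategies;*

**3)** *$\breve\beta=1$ is the smallest attenuation level attainable with the weights (7) by a gain $K$ for which $A-B_iK$ is Schur.*

These strategies are called *critical minmax strategies*. By (4), they include the gains (6).

*Proof.* **1)** Put $\xi_i=AX_i^{-1}e_i$. For arbitrary inputs define

$$\tilde u_i=u_i-B_i^\top\xi_i,\qquad \tilde u_{ij}=u_j-B_j^\top\xi_i,\qquad m_i=-B_i\tilde u_i+\sum_{j\ge0}\omega_{ij}B_j\tilde u_{ij}.$$

By (5), $Ae_i=(X_i+G_i-D_i)\xi_i$ and $\mathcal V_i(e_i)=\xi_i^\top(X_i+G_i-D_i)\xi_i$. The next state is therefore $e_i^+=X_i\xi_i+m_i$. Expanding the squares yields

$$\mathcal V_i(e_i^+)-\mathcal V_i(e_i)+\|u_i\|^2-\sum_{j\ge0}\omega_{ij}\|u_j\|^2=\|\tilde u_i\|^2-\sum_{j\ge0}\omega_{ij}\|\tilde u_{ij}\|^2+m_i^\top X_i^{-1}m_i . \tag{8}$$

This identity holds for every invertible symmetric solution of (5).

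The right side is strictly convex in $\tilde u_i$. The block row $\mathbf B=[\sqrt{\omega_{ij}}B_j]_j$ satisfies $\mathbf B\mathbf B^\top=D_i<X_i$, so $\mathbf B^\top X_i^{-1}\mathbf B<I$. Hence the right side is strictly concave in the adversarial inputs. Its unique saddle point is the origin, with value zero.

**2)** Let $\pi^\top=\mathbf 1^\top(I-W)^{-1}$, whose entries are positive. In the actual network, $u_0=0$ and $\tilde u_i=0$. Summing (8) with the weights $\pi_i$, as in the classical argument for interconnected dissipative systems [13], gives

$$\sum_i\pi_i\big(\mathcal V_i(e_i^+)-\mathcal V_i(e_i)\big)\le-\sum_i\|u_i\|^2-\varepsilon\sum_i\sum_{j\ge0}\omega_{ij}\|\tilde u_{ij}\|^2$$

for some $\varepsilon>0$. Apply the Hermitian extension of this inequality to a closed-loop eigenvector with eigenvalue $|z|\ge1$. The left side is nonnegative, so all $u_i$ and $m_i$ vanish. Then $z\xi_i=AX_i^{-1}e_i^+=A\xi_i$ and $B_i^\top\xi_i=0$. Normalization forces $\xi_i=0$ for every $i$, a contradiction.

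**3)** Apply 2) to an acyclic network containing an agent with the same data as agent $i$. Its closed loop is block triangular, so $A-B_iK_i$ is Schur. By (8), $K_i$ attains level one.

Conversely, let $A-B_iK$ be Schur, and let $A\nu=\lambda\nu$ with $\|\nu\|=1$. Apply the inputs $u_{j,k}=B_j^\top\nu\lambda^k$, which have unit amplitude. Multiplying the steady-state equation by $\nu^*$ shows that the amplitude $\hat u_i$ of the response satisfies

$$\nu^*B_i\hat u_i=\sum_{j\ge0}\omega_{ij}\nu^*B_jB_j^\top\nu=1 .$$

Since $\|B_i^\top\nu\|=1$, it follows that $\|\hat u_i\|\ge1$. $\square$

## 4 Necessary conditions for single-input agents

In this section $p=1$ and $B_i=b_i$. The set $\mathcal B_A$ of vectors $b$ with $(A,b)$ reachable is assumed nonempty. The matrix $A$ need not be orthogonal unless this is stated.

### 4.1 Long rings

By (1), the transfer function from $\omega_{ij}u_j$ to $u_i$ is

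$$\Phi_{ij}(z)=K_i(zI-A+b_iK_i)^{-1}b_j=\frac{K_i(zI-A)^{-1}b_j}{1+K_i(zI-A)^{-1}b_i}. \tag{9}$$

A *stage* is an acyclic group of followers with a designated output agent. Its members listen only to one another and to the output agent of the preceding stage, and each lies on a path between the two output agents.

Consider rings made of a fixed group of stages, containing one pinned agent, followed by $m$ copies of an unpinned stage. Let $c(z)$ and $F(z)$ be the transfer functions of the fixed group and of the repeated stage. Each maps the control of the preceding output agent to that of its own last output agent.

If the gains come from a universal rule of finite radius, every $A-b_iK_i$ in such a ring is Schur. Indeed, unroll the ring many times into a chain fed by a pinned root. Far from the root, the views and gains are those of the ring. The closed loop of the chain is block triangular with diagonal blocks $A-b_iK_i$.

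The next lemma is a version of the familiar link between ring stability and string stability [14, 15].

**Lemma 1.** *Suppose that $A$ is not Schur, that every $A-b_iK_i$ is Schur, and that the ring synchronizes for infinitely many $m$. Then $|F(z)|\le1$ for $|z|\ge1$.*

*Proof.* Let $\ell^*A=\lambda\ell^*$ with $|\lambda|\ge1$ and $\ell\ne0$. Reachability gives $\ell^*b_i\ne0$, and $\ell^*(\lambda I-A+b_iK_i)=\ell^*b_iK_i$ gives

$$\Phi_{ij}(\lambda)=\ell^*b_j/\ell^*b_i .$$

These ratios telescope along paths. Thus $F(\lambda)=1$ and $c(\lambda)\ne0$.

Let $\Omega$ be the region $|z|>1$ with the finitely many zeros of $cF$ removed. Any solution of $cF^m=1$ in $\Omega$ is a closed-loop eigenvalue. So, for infinitely many $m$, the holomorphic functions $cF^m$ omit both $0$ and $1$ on the connected set $\Omega$. By Montel's theorem, a subsequence converges locally uniformly to a holomorphic function or to $\infty$. Since $F(\infty)=0$, the limit vanishes for large $|z|$, and hence everywhere. Thus $|F|<1$ on $\Omega$, and continuity completes the proof. $\square$

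Now let $\lambda$ be a simple eigenvalue on the unit circle, with right and left eigenvectors satisfying $\ell^*\nu=1$. Write

$$(zI-A)^{-1}=\frac{\nu\ell^*}{z-\lambda}+Z_\lambda+O(z-\lambda),\qquad\text{so that}\qquad Z_\lambda(\lambda I-A)=I-\nu\ell^* .$$

If $A-b_iK_i$ is Schur, then $K_i\nu\ne0$. With $\eta=z\bar\lambda-1$, expansion of (9) gives

$$\Phi_{ij}(z)=\frac{\ell^*b_j}{\ell^*b_i}\big(1-\tau_{ij}\eta+O(\eta^2)\big),\qquad
\tau_{ij}=\frac{\lambda}{K_i\nu}\left[\frac1{\ell^*b_i}+K_iZ_\lambda\Big(\frac{b_i}{\ell^*b_i}-\frac{b_j}{\ell^*b_j}\Big)\right]. \tag{10}$$

If $F=1-\tau\eta+O(\eta^2)$, then $|F(\lambda e^{\mathrm i\varphi})|^2=1+2\varphi\operatorname{Im}\tau+O(\varphi^2)$. Therefore

$$|F|\le1\ \text{on the unit circle}\quad\Longrightarrow\quad\operatorname{Im}\tau=0 . \tag{11}$$

**Lemma 2.** *Let $\lambda$ be a simple eigenvalue of $A$ on the unit circle, and let a one-hop rule be universal on $\mathcal B\subset\mathcal B_A$. There is a function $\psi:\mathcal B\to\mathbb R$ such that every unpinned agent satisfies*

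$$\sum_{j\in N_i}\omega_{ij}\operatorname{Im}\tau_{ij}=\psi(b_i)-\sum_{j\in N_i}\omega_{ij}\psi(b_j). \tag{12}$$

*If the rule is continuous in the input vectors, then $\psi$ is continuous.*

*Proof.* Let $f(b,b')$ be the value of $\operatorname{Im}\tau_{ij}$ for an unpinned agent with vector $b$ and a single neighbor, of weight one, with vector $b'$. Take as the repeated stage a path of two or three agents. Lemma 1 and (11) give

$$f(b,b')+f(b',b)=0,\qquad f(b,b')+f(b',b'')+f(b'',b)=0 .$$

Fix $b''$ and put $\psi(b)=f(b,b'')$. Then $f(b,b')=\psi(b)-\psi(b')$, and continuity follows from (10).

For a general unpinned agent $i$, let the stage consist of a copy of $i$ as output agent and copies of its neighbors, with the original weights $a_{ij}$. Each neighbor listens only to the preceding output agent, with weight one. Lemma 1 and (11) now give

$$\sum_j\omega_{ij}\big(\operatorname{Im}\tau_{ij}+f(b_j,b_i)\big)=0,$$

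which is (12). $\square$

### 4.2 The knowledge required

**Theorem 3.** *For single-input agents, the following statements hold.*

**1)** *If $A$ is neutrally stable and all its eigenvalues on the unit circle are real, then some blind rule is universal on $\mathcal B_A$.*

**2)** *If $A$ is neutrally stable and has a non-real eigenvalue on the unit circle, then some one-hop rule is universal on $\mathcal B_A$. No blind rule is universal on any nonempty open subset of $\mathcal B_A$.*

**3)** *If $A$ is not neutrally stable, then no rule of finite radius is universal, even on a set consisting of one vector.*

Statement 3) adapts a known obstruction for identical agents (compare References 3 and 5) and completes the classification.

*Proof.* **1)** Reduce to the orthogonal block as in Section 3.1. Its eigenvalues are simple, by reachability. If the block is absent, take $K_i=0$. If it is scalar, then all $G_j=1$ and (6) is blind.

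It remains to treat $A=\operatorname{diag}(1,-1)$ with $b_i=(\alpha_i,\beta_i)^\top$. Put $\varrho_i=(\alpha_i^2/\beta_i^2-\beta_i^2/\alpha_i^2)^2$. Choose $\varepsilon_i\in(0,\frac12)$ so small that $L_i:=4(1-2\varepsilon_i)/\varepsilon_i^2\ge\varrho_i$, and let

$$K_i=\varepsilon_i\,(1/\alpha_i,\,-1/\beta_i).$$

Then $A-b_iK_i$ has characteristic polynomial $z^2-1+2\varepsilon_i$ and is Schur. For $z=e^{\mathrm i\varphi}$, put $s=\sin^2(\varphi/2)$ and $\chi_j=(\alpha_j^4(1-s)+\beta_j^4s)^{1/4}$. From (9) and the Cauchy–Schwarz inequality,

$$|\Phi_{ij}|^2=\frac{(\alpha_j/\alpha_i)^2(1-s)+(\beta_j/\beta_i)^2s}{1+L_is(1-s)}\le\frac{\chi_j^2}{\chi_i^2}\cdot\frac{\sqrt{1+\varrho_is(1-s)}}{1+L_is(1-s)}\le\frac{\chi_j^2}{\chi_i^2}.$$

Hence $\rho([\omega_{ij}\Phi_{ij}(z)])\le\rho(W)<1$ on the unit circle. Replace $W$ by $\vartheta W$ in (1). The closed loop is Schur at $\vartheta=0$ and has no eigenvalue on the circle for $0\le\vartheta\le1$. It is therefore Schur at $\vartheta=1$.

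**2)** Existence follows from Theorem 1. Suppose that a blind rule is universal on a nonempty open set $\mathcal B$. Let $\lambda$ be a non-real eigenvalue on the circle. It is simple by neutral stability and reachability.

Let $K(b)$ be the gain of an unpinned agent with vector $b$ and one neighbor of weight one, and put $\kappa(b)=\lambda K(b)/(K(b)\nu)$. For $b_1,b_2\in\mathcal B$, Lemma 2 shows that $f(b_1,b')-f(b_2,b')$ is independent of $b'$. By (10), there is a real constant $\sigma$ with

$$\operatorname{Im}\frac{(\kappa(b_1)-\kappa(b_2))Z_\lambda b'}{\ell^*b'}=\sigma\qquad\text{for all }b'\in\mathcal B .$$

Set $\alpha=(\kappa(b_1)-\kappa(b_2))Z_\lambda-\mathrm i\sigma\ell^*$. Since $\mathcal B$ is open, the polynomial identity

$$(\alpha x)(\ell^\top x)=(\bar\alpha x)(\ell^*x)$$

holds for all $x\in\mathbb C^n$. The rows $\ell^*$ and $\ell^\top$ are independent because $\lambda\ne\bar\lambda$. By unique factorization, $\alpha$ is a multiple of $\ell^*$. Multiplying on the right by $\lambda I-A$ gives

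$$(\kappa(b_1)-\kappa(b_2))(I-\nu\ell^*)=0 .$$

Since $\kappa(b)\nu=\lambda$ for every $b$, it follows that $\kappa(b_1)=\kappa(b_2)$. Thus all the gains $K(b)$ are real multiples of one real row.

Finally, $f(b,b)=0$ says that $\lambda/(K(b)\nu\;\ell^*b)$ is real. So $\ell^*b$ lies on one fixed real line for all $b\in\mathcal B$. This is impossible, since $b\mapsto\ell^*b$ maps $\mathbb R^n$ linearly onto $\mathbb C$ and is therefore open.

**3)** Suppose that a rule of radius $r$ is universal on $\{b\}$. On a long unit-weight directed cycle with one pinned agent, all but $r+1$ agents use one gain $K$. The remaining gains do not depend on the length. Lemma 1 applies with

$$F(z)=1-\frac{\det(zI-A)}{\det(zI-A+bK)} .$$

If $A$ has an eigenvalue $|\lambda|>1$, then $F(\lambda)=1$ contradicts the maximum principle. Otherwise $A$ has a multiple eigenvalue $\lambda$ on the circle, and $F(z)=1+a(z-\lambda)^l+\cdots$ with $a\ne0$ and $l\ge2$. Along some ray from $\lambda$ into $|z|>1$, the term $a(z-\lambda)^l$ has positive real part. There $|F|>1$ near $\lambda$, again a contradiction. $\square$

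### 4.3 Necessity of the critical minmax strategy

Let $A$ be orthogonal, and let $\Gamma$ be the group of orthogonal matrices commuting with $A$. A rule is *equivariant* if, for every $U\in\Gamma$, replacing all input vectors $b_j$ by $Ub_j$ replaces $K_i$ by $K_iU^\top$. For a planar oscillator, this means that the rule prefers no direction in the plane.

**Theorem 4.** *Let $A$ be orthogonal with simple eigenvalues. Consider a one-hop rule that is continuous in the input vectors, equivariant, and universal on the set of normalized vectors. At every unpinned agent:*

**1)** *there is a real symmetric solution $X_i$ of (5) with $K_iX_i=b_i^\top A$;*

**2)** *if $\|K_i\|<\gamma/(3n)$, then $X_i>D_i$, so $u_i=K_ie_i$ is a critical minmax strategy.*

The rule (6) with $t_i=7n^3/\gamma$ satisfies all these hypotheses.

*Proof.* **1)** Take unit eigenvectors $\nu_\lambda$, so that $\ell=\nu=\nu_\lambda$ in (10). The normalized vectors form the compact set on which $|\nu_\lambda^*b|=1$ for all $\lambda$. The group $\Gamma$ acts transitively on this set, since $\sum_\lambda(\nu_\lambda^*b'/\nu_\lambda^*b)\Pi_\lambda$ belongs to $\Gamma$ and maps $b$ to $b'$.

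Fix $\lambda$ and take $\psi$ from Lemma 2. By equivariance, (9) is unchanged when all input vectors are multiplied by $U$. Hence $f(Ub,Ub')=f(b,b')$. It follows that $\psi(Ub)-\psi(b)$ is independent of $b$ and defines a homomorphism $\Gamma\to\mathbb R$. This homomorphism is bounded because $\psi$ is continuous, so it is zero. Thus $\psi$ is constant, and (12) shows that

$$t_\lambda:=\sum_j\omega_{ij}\tau_{ij}$$

is real. By conjugation, $t_{\bar\lambda}=t_\lambda$.

For normalized vectors, $1/(\nu^*b)=b^\top\nu$. Also $Z_\lambda=\sum_{\mu\ne\lambda}\Pi_\mu/(\lambda-\mu)$, which gives $S_i\nu=-\lambda Z_\lambda(G_i-D_i)\nu$. Averaging (10) over $j$ therefore yields

$$t_\lambda K_i\nu=b_i^\top A\nu-K_iS_i\nu . \tag{13}$$

The matrix $X_i=S_i+\sum_\lambda t_\lambda\Pi_\lambda$ is real and symmetric and solves (5). By (13), $K_iX_i=b_i^\top A$.

**2)** Here $M_i=n$ and $|b_i^\top A\nu|=1$. From (4) and (13),

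$$|t_\lambda|\ge\|K_i\|^{-1}-n/\gamma>2n/\gamma .$$

Hence every eigenvalue of $X_i$ has modulus greater than $n/\gamma\ge\|D_i\|$. In particular, $X_i$ is invertible and $D_i-D_iX_i^{-1}D_i\ge0$. Setting $u_i=K_ie_i$ and all $u_j=0$ in (8) gives

$$\mathcal V_i(e_i^+)-\mathcal V_i(e_i)=-u_i^2-\xi_i^\top(D_i-D_iX_i^{-1}D_i)\xi_i\le0 .$$

Since $A-b_iK_i$ is Schur, $\mathcal V_i$ tends to zero along every such trajectory. Thus $\mathcal V_i\ge0$, so $X_i>0$. The eigenvalue bound now gives $X_i>D_i$. $\square$

The same phase condition rules out the state weight most often used in examples.

**Corollary 1.** *Let $A$ be a planar rotation through an angle $\theta$ with $\sin2\theta\ne0$. Let $b_i=b\ne0$, $E_i=0$, $Q_{ii}=qI$ with $q>0$, and $R_{ii}=R_{ij}=1$. Consider unit-weight directed cycles with one pinned agent. Fix any $\breve\beta$ for which (2) has positive definite quadratic solutions with saddle points, and fix one solution for the pinned agent and one for the others. Then the minmax strategies fail to synchronize every sufficiently long cycle.*

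*Proof.* Taking $u_j=0$ in (2) shows that every $A-bK_i$ is Schur. Let $e^\top Pe$ be the value function of an unpinned agent, and put $y=Pe^+$. At the saddle point, $u_i=b^\top y$ and $u_j=\breve\beta^{-2}b^\top y$. Hence $Yy=Ae$, where $Y=P^{-1}+(1-\breve\beta^{-2})bb^\top$. This is solvable for every $e$, so $Y$ is invertible, and

$$K=b^\top Y^{-1}A,\qquad P=qI+A^\top Y^{-1}A .$$

Suppose that infinitely many cycles synchronize. By Lemma 1, (10) and (11), the number $(b^\top Y^{-1}\nu)(\nu^*b)$ is real. Since $x\mapsto\nu^*x$ is a real isomorphism $\mathbb R^2\to\mathbb C$, the vector $Y^{-1}b$ is parallel to $b$.

Thus $b$ is an eigenvector of $Y$, hence of $P$, and hence of $A^\top Y^{-1}A$. So $b$ and $Ab$ are both eigenvectors of the symmetric matrix $Y$. They are neither parallel nor orthogonal, which forces $Y=\sigma I$ and $P=(q+1/\sigma)I$. But $P^{-1}$ and $Y$ agree on vectors orthogonal to $b$. This gives $q=0$, a contradiction. $\square$

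**Remark 2.** The stability lemma for the non-cooperative game in Reference 1 asks for large $\breve\beta$. Its proof follows the trajectory on which the neighbors apply the conjectured worst-case inputs. Corollary 1 shows that the conclusion does not carry over to the network in which they play their own minmax strategies, however large $\breve\beta$ is.

## 5 Illustrative example

Consider

$$A=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix},\qquad\theta=0.1,$$

which is the leader matrix of Reference 1 up to rounding. Four followers form the unit-weight cycle $1\to2\to3\to4\to1$, with agent 1 pinned. Let $b_1=b_3=(\sqrt2,0)^\top$ and $b_2=b_4=(0,\sqrt2)^\top$.

**1) Blind gains.** Take $K_i=\frac12b_i^\top A$. For identical input vectors, (9) equals $(z\cos\theta-1)/(z(z-\cos\theta))$, which has modulus one on the unit circle. These gains therefore synchronize every network of identical agents, by the continuation argument in Theorem 3.

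For the present vectors, $\Phi_{ij}=\pm\sin\theta/(z-\cos\theta)$, with alternating signs. The loop equation is $2(z-\cos\theta)^4=\sin^4\theta$, so the network has the unstable eigenvalue

$$z=\cos\theta+2^{-1/4}\sin\theta\approx1.079 .$$

**2) Critical minmax gains.** Equation (5) is solved by

$$X_1=tI+\tfrac12S,\qquad X_3=tI+S,\qquad X_2=X_4=tI-S,\qquad S=\begin{bmatrix}-1&\cot\theta\\ \cot\theta&1\end{bmatrix}.$$

The condition $X_i>D_i$ reads $t>1+1/(2\sin\theta)\approx6.01$ for agent 1 and $t>1+\cot\theta\approx10.97$ for the others. By Theorem 2, the gains $K_i=b_i^\top AX_i^{-1}$ with $t=11$ synchronize this cycle. The same three gains synchronize the alternating cycle of every even length.

## 6 Conclusions

For neutrally stable, reachable agents with arbitrary input matrices, the data of the local minmax game suffice to design static gains that synchronize every leader-rooted directed graph. For single-input agents of this kind, the neighbors' input vectors are needed exactly when $A$ has a non-real eigenvalue on the unit circle. For normalized single inputs, continuous equivariant one-hop rules with small gains are forced to be critical minmax strategies at unpinned agents.

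The design is model-based. It tolerates small model errors on each fixed network, but no margin uniform in the network size is claimed, since (12) is an equality. The necessity results do not cover multi-input agents or dynamic controllers.

## 7 Appendix

***Proof for Theorem 1:*** By (4), $X_i=t_iI+S_i$ is invertible. Suppose that $(e_i)$ is a closed-loop eigenvector with eigenvalue $|z|\ge1$. Put $\xi_i=AX_i^{-1}e_i$ and $\xi_0=0$. Then $B_iu_i=G_i\xi_i$, and (1) becomes

$$(zI-A)X_iA^\top\xi_i=\sum_{j\ge0}\omega_{ij}G_j\xi_j-G_i\xi_i . \tag{14}$$

With $h_i=(zA^\top-I)\xi_i$, equation (5) turns this into

$$X_ih_i=\sum_{j\ge0}\omega_{ij}G_j(\xi_j-\xi_i). \tag{15}$$

Let $\lambda$ be an eigenvalue of $A$ nearest to $z$, and write $\Pi=\Pi_\lambda$ and $\eta=z\bar\lambda-1$. Since $|1+\eta|\ge1$, one has $2\operatorname{Re}\eta\ge-|\eta|^2$. Define

$$y_j=\Pi G_j\xi_j,\qquad v_j=G_j(\xi_j-y_j),\qquad \phi_j=\|y_j\|^2+\|v_j\|^2 .$$

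These vanish for $j=0$. The aim is to prove

$$\phi_i+\tfrac12\|h_i\|^2\le\sum_{j\ge0}\omega_{ij}\phi_j . \tag{16}$$

Fix $i$ and write $t,M,h$ for $t_i,M_i,h_i$. Decompose $\xi_i=s+\zeta$ with $s=\Pi\xi_i$. Every eigenvalue $\mu\ne\lambda$ satisfies $|z-\mu|\ge\gamma$, so

$$|\eta|\,\|s\|\le\|h\|,\qquad\|\zeta\|\le\|h\|/\gamma . \tag{17}$$

Put

$$\bar y=\sum_{j\ge0}\omega_{ij}y_j,\qquad \Sigma^2=\sum_{j\ge0}\omega_{ij}\big(\|y_j-s\|^2+\|v_j\|^2\big).$$

The weights sum to one, so expanding the squares about $s$ gives

$$\sum_{j\ge0}\omega_{ij}\phi_j-\phi_i=\Sigma^2-\big(\|y_i-s\|^2+\|v_i\|^2\big)+2\operatorname{Re}\,s^*(\bar y-y_i). \tag{18}$$

The three terms are estimated in turn.

First, (15) can be written as

$$X_ih=\sum_{j\ge0}\omega_{ij}\big(G_j(y_j-s)+v_j\big)-D_i\zeta .$$

By (4), (17) and the Cauchy–Schwarz inequality, $(t-M/\gamma)\|h\|\le\sqrt2M\Sigma+M\|h\|/\gamma$. Hence

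$$\Sigma^2\ge\frac{(t-2M/\gamma)^2}{2M^2}\|h\|^2 . \tag{19}$$

Second, (3) gives $y_i-s=\Pi G_i\zeta$ and $v_i=G_i(\zeta-\Pi G_i\zeta)$. Since $\zeta$ is orthogonal to the range of $\Pi$,

$$\|y_i-s\|^2+\|v_i\|^2\le\big(M^2+M^2(1+M^2)\big)\|\zeta\|^2\le\frac{3M^4}{\gamma^2}\|h\|^2 . \tag{20}$$

Third, apply $\Pi$ to (14) and use $\Pi S_i\Pi=0$. This gives

$$\bar y-y_i=t\eta s+\lambda\eta\,\Pi S_iA^\top\zeta .$$

Therefore

$$2\operatorname{Re}\,s^*(\bar y-y_i)\ge-t|\eta|^2\|s\|^2-2|\eta|\,\|s\|\,\|S_i\|\,\|\zeta\|\ge-\Big(t+\frac{2M}{\gamma^2}\Big)\|h\|^2 . \tag{21}$$

Write $t=aM^3/\gamma$ with $a\ge7$, and recall that $M\ge1\ge\gamma$. Substituting (19)–(21) into (18) yields

$$\sum_{j\ge0}\omega_{ij}\phi_j-\phi_i\ge\Big(\frac{(a-2)^2}{2}-a-5\Big)\frac{M^4}{\gamma^2}\|h\|^2\ge\tfrac12\|h\|^2,$$

which is (16).

The nonnegative vector $\phi=(\phi_1,\dots,\phi_N)^\top$ thus satisfies $\phi\le W\phi$ entrywise. Since $\rho(W)<1$, it is zero. Then (16) gives $h_i=0$, and (17) gives $\zeta=0$. Finally, $\xi_i=s=y_i=0$ for every $i$, which contradicts the choice of an eigenvector. Hence (1) is Schur stable. The statement for general neutrally stable $A$ follows from the reduction in Section 3.1. $\square$
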